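\documentclass[10pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\van}{\operatorname{van}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\yy}{\mathfrak{y}}
\newcommand{\kk}{\mathfrak{k}}

\title[A Short Proof of the Entropy Formula for DLNs]{A Short Proof of the Entropy Formula for Real, Complex, and Quaternionic Deep Linear Networks}
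\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the entropy formula for the Deep Linear Network (DLN), due to Menon and Yu over $\R$ and to Contreras, Nahas, and Kotwal over $\C$ and $\HH$. The factors in the formula arise as lengths of normal vectors to hyperplanes, and the singular values need not be distinct.
\end{abstract}

\maketitle

\section{Overview}

This paper gives an elementary computation of the Boltzmann entropy of a deep linear network (DLN). The entropy, introduced in \cite{MY}, measures overparametrization by the volume of the set of balanced networks that represent a given linear function.

Fix a depth $N\ge2$, a width $d\ge1$, and $\F\in\{\R,\C,\HH\}$, and put $\beta=\dim_\R\F$. A network is a tuple $\mathbf W=(W_N,\dots,W_1)\in M_d(\F)^N$ of $d\times d$ matrices, and it represents the product
\[
\phi(\mathbf W)=W_N\cdots W_1 .
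\]
The \emph{balanced factorizations} of an invertible matrix $X$ form the set
\[
\OO_X^\beta=\bigl\{\mathbf W\in GL_d(\F)^N:\ \phi(\mathbf W)=X,\ \ W_{p+1}^*W_{p+1}=W_pW_p^*\ \text{ for }1\le p<N\bigr\}.
\]
We give $M_d(\F)$ the inner product $\re\tr(A^*B)$ and $M_d(\F)^N$ the product metric. Submanifolds carry the induced volume. The entropy of $X$ is then
\[
S^\beta(X)=\log\vol(\OO_X^\beta).
\]

\subsection{Main result}

Let $K_\beta=\{U\in M_d(\F):U^*U=I\}$, which is $O_d$, $U_d$, or $Sp_d$. Let $c_\beta$ be its volume for the bi-invariant metric induced from $M_d(\F)$. Write $\van(\diag(x_1,\dots,x_d))=\prod_{s<l}(x_s-x_l)$.

\begin{theorem}[Entropy formula]\label{thm:main}
Let $X\in GL_d(\F)$ have singular values $\sigma_1\ge\dots\ge\sigma_d>0$. Put $\Sigma=\diag(\sigma_1,\dots,\sigma_d)$, $\lambda_s=\sigma_s^{1/N}$, and
\begin{equation}\label{eq:alpha}
\alpha_{sl}=\sum_{p=1}^N\lambda_s^{2(N-p)}\lambda_l^{2(p-1)}.
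\end{equation}
Then $\OO_X^\beta$ is a compact submanifold of $M_d(\F)^N$, and
\begin{equation}\label{eq:volume}
\vol(\OO_X^\beta)=c_\beta^{N-1}\prod_{s<l}\alpha_{sl}^{\beta/2}\prod_{s}\alpha_{ss}^{(\beta-1)/2}.
\end{equation}
In particular, if the singular values are distinct, then
\begin{equation}\label{eq:entropy}
\begin{aligned}
S^\beta(X)={}&(N-1)\log c_\beta+\frac\beta2\log\frac{\van(\Sigma^2)}{\van(\Sigma^{2/N})}\\
&+(\beta-1)\left(\frac d2\log N+\log\frac{\det\Sigma}{\det(\Sigma^{1/N})}\right).
\end{aligned}
\end{equation}
\end{theorem}

Formula \eqref{eq:entropy} is the theorem of Contreras, Nahas, and Kotwal \cite[Theorem~1.1]{CNK}, and the case $\beta=1$ is due to Menon and Yu \cite[Theorem~4]{MY}. Its right-hand side is known to extend analytically to repeated singular values \cite{CKM}. The argument below treats such matrices along with all the others.

\begin{remark}[Origin of the factors]\label{rem:origin}
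Let $\Lambda=\Sigma^{1/N}$. Linearizing the constraint $\phi(\mathbf W)=\Sigma$ at $(\Lambda,\dots,\Lambda)$ gives one equation for each matrix position $(s,l)$:
\[
\sum_{p=1}^N\lambda_s^{N-p}\lambda_l^{p-1}(Z_p)_{sl}=0 .
\]
Each real component of this equation defines a hyperplane in $\R^N$, and its vector of coefficients has length $\sqrt{\alpha_{sl}}$. We show that the volume contains this length once for each real coordinate of a skew-Hermitian matrix. There are $\beta$ coordinates at each position above the diagonal and $\beta-1$ at each position on it, which accounts for the exponents in \eqref{eq:volume}.
\end{remark}

The proofs in \cite{MY,CNK} first identify $\OO_X^\beta$ with $K_\beta^{N-1}$, using the uniqueness properties of the singular value decomposition (SVD) for distinct singular values. They then push forward a basis of the Lie algebra, compute all pairwise inner products, and arrive at a Gram matrix with tridiagonal blocks. Menon and Yu diagonalize the blocks with Chebyshev polynomials. Contreras, Nahas, and Kotwal find their determinants from three-term recurrences.

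From these papers we keep the orbit map and the reduction to a single tangent space. We do not compute the Gram matrix. A telescoping sum reduces the problem to the hyperplanes of Remark~\ref{rem:origin}, and there the rule ``volume equals base times height'' gives the answer. Diagonal and off-diagonal directions are handled together, and the only determinant needed for \eqref{eq:volume} is triangular. The identification with $K_\beta^{N-1}$ takes a few lines, because the partial products $W_p\cdots W_1$ give an explicit inverse of the orbit map.

Several ingredients have appeared before. The identity \eqref{eq:powers} for partial products comes from the work of Arora, Cohen, and Hazan \cite{ACH}. Over $\R$ and $\C$, Kotwal and Menon \cite[Section~2]{KM} parametrize the invertible balanced networks by polar decomposition, with no assumption of distinct singular values. They also work with the tangent space entry by entry, in order to compute a special Lagrangian phase \cite[Section~3.1]{KM}. Finally, Lemma~\ref{lem:base} is an instance of the classical fact that $N-1$ vectors in $\R^N$ span a volume equal to the length of their cross product.

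\subsection{A determinant identity}

The operator
\[
\mathcal A_{N,X}(Z)=\sum_{p=1}^N(XX^*)^{(N-p)/N}Z\,(X^*X)^{(p-1)/N}
\]
governs the training dynamics of balanced networks \cite{ACH}, and its eigenvalues are the numbers $\alpha_{sl}$ (see \cite[Lemma~1]{MY}). Theorem~\ref{thm:main} therefore has a form that reads the same over $\R$, $\C$, and $\HH$. Let $\kk_\beta=\{a\in M_d(\F):a^*=-a\}$ be the Lie algebra of $K_\beta$.

\begin{corollary}\label{cor:operator}
For every $X\in GL_d(\F)$, the operator $\mathcal A_{N,\Sigma}$ preserves $\kk_\beta$, and
\begin{align}
\vol(\OO_X^\beta)
&=c_\beta^{N-1}\det\nolimits_\R\bigl(\mathcal A_{N,\Sigma}|_{\kk_\beta}\bigr)^{1/2}\label{eq:restricted}\\
&=c_\beta^{N-1}\det\nolimits_\R(\mathcal A_{N,X})^{1/4}\bigl(N^d(\det\Sigma)^{2-2/N}\bigr)^{(\beta-2)/4}.\label{eq:full}
\end{align}
\end{corollary}

For distinct singular values, \eqref{eq:full} is \cite[Proposition~1.3]{CNK}.

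\subsection{Organization of the paper}

Section~\ref{sec:prelim} fixes conventions and states Proposition~\ref{prop:orbit}, which expresses the volume through the Jacobian of one linear map. That proposition is proved in Section~\ref{sec:orbit}, and the Jacobian is found in Section~\ref{sec:jacobian}. Section~\ref{sec:entropy} deduces Theorem~\ref{thm:main} and Corollary~\ref{cor:operator}, and closes with a remark on unbalanced networks.

\section{Preliminaries}\label{sec:prelim}

\subsection*{Matrix conventions}

We use two standard consequences of the spectral theorem for Hermitian matrices over $\F$ (see \cite{Zhang} for the spectral theorem and the SVD over $\HH$). Every $X\in GL_d(\F)$ has an SVD $X=Q\Sigma R^*$ with $Q,R\in K_\beta$. Every positive definite Hermitian matrix has exactly one positive definite Hermitian $N$th root. Note also that $\|A\|^2=\sum_{s,l}|A_{sl}|^2$ is unchanged when $A$ is multiplied on either side by an element of $K_\beta$.

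\subsection*{Jacobians}

Let $T:E\to E'$ be a linear map between real Euclidean spaces. Its Jacobian $J(T)$ is the $(\dim E)$-dimensional volume of the image of a unit cube. By polarization, $J(T)$ depends only on the function $v\mapsto\|Tv\|$. For orthogonal direct sums, $J(T_1\oplus T_2)=J(T_1)J(T_2)$. In dimension zero, which occurs for $\beta=d=1$, volume is counting measure and $J(T)=1$.

\subsection*{Parametrization of the orbit}

Let $X=Q\Sigma R^*$ be an SVD. The linear isometry
\[
(W_N,\dots,W_1)\longmapsto(QW_N,W_{N-1},\dots,W_2,W_1R^*)
\]
changes neither $W_N^*W_N$ nor $W_1W_1^*$, so it carries $\OO_\Sigma^\beta$ onto $\OO_X^\beta$. We may therefore work with $X=\Sigma$.

Put $\Lambda=\diag(\lambda_1,\dots,\lambda_d)$. The orbit map $\yy:K_\beta^{N-1}\to M_d(\F)^N$ and its differential $D:\kk_\beta^{N-1}\to M_d(\F)^N$ at the identity are given, for $1\le p\le N$, by
\begin{align}
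\yy(\mathbf U)_p&=U_p\Lambda U_{p-1}^*, & U_0&=U_N=I,\label{eq:y}\\
(D\mathbf a)_p&=a_p\Lambda-\Lambda a_{p-1}, & a_0&=a_N=0.\label{eq:D}
\end{align}

\begin{proposition}\label{prop:orbit}
The map $\yy$ is a smooth embedding with image $\OO_\Sigma^\beta$, and
\[
\vol(\OO_\Sigma^\beta)=c_\beta^{N-1}J(D).
\]
\end{proposition}

\section{Proof of Proposition 2.1}\label{sec:orbit}

The layers of $\yy(\mathbf U)$ have product $\Lambda^N=\Sigma$, and both sides of the $p$th balance equation equal $U_p\Lambda^2U_p^*$. Thus $\yy$ takes values in $\OO_\Sigma^\beta$.

Conversely, let $\mathbf W\in\OO_\Sigma^\beta$. Put $H=W_1^*W_1$, $P_0=I$, and $P_p=W_p\cdots W_1$. Balancedness gives $(W_{p+1}^*W_{p+1})W_p=W_p(W_p^*W_p)$. Applying this repeatedly, we get
\[
W_{p+1}^*W_{p+1}P_p=P_pH,\qquad 0\le p<N.
\]
Left multiplication by $P_p^*$ turns this into $P_{p+1}^*P_{p+1}=P_p^*P_pH$, so
\begin{equation}\label{eq:powers}
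P_p^*P_p=H^p,\qquad 0\le p\le N.
\end{equation}
For $p=N$ this says $H^N=\Sigma^2$, whence $H=\Lambda^2$. By \eqref{eq:powers}, the matrices
\begin{equation}\label{eq:inverse}
U_p=P_p\Lambda^{-p}
\end{equation}
lie in $K_\beta$. They satisfy $U_0=U_N=I$ and $W_p=P_pP_{p-1}^{-1}=U_p\Lambda U_{p-1}^*$. Hence the image of $\yy$ is $\OO_\Sigma^\beta$. Moreover, \eqref{eq:inverse} defines a polynomial map on all of $M_d(\F)^N$ that is a left inverse of $\yy$, so $\yy$ is an embedding.

Finally, $\yy(\mathbf V\mathbf U)_p=V_p\,\yy(\mathbf U)_pV_{p-1}^*$ for $\mathbf U,\mathbf V\in K_\beta^{N-1}$. Thus $\yy$ intertwines left translations, which are isometries of $K_\beta^{N-1}$, with isometries of $M_d(\F)^N$. Its Jacobian is therefore $J(D)$ at every point, and integration over $K_\beta^{N-1}$ gives the stated volume. \qed

\section{The Jacobian of the orbit map}\label{sec:jacobian}

\subsection*{Base times height}

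For $x,y>0$, define $B_{x,y}:\R^{N-1}\to\R^N$ by
\[
(B_{x,y}t)_p=xt_p-yt_{p-1},\qquad 1\le p\le N,\qquad t_0=t_N=0 .
\]

\begin{lemma}\label{lem:base}
Let $n\in\R^N$ have components $n_p=x^{p-1}y^{N-p}$. Then $J(B_{x,y})=\|n\|$.
\end{lemma}

\begin{proof}
The columns of $B_{x,y}$ are $b_p=xe_p-ye_{p+1}$ for $1\le p<N$, and each is orthogonal to $n$. The square matrix with columns $b_1,\dots,b_{N-1},e_N$ is triangular with diagonal $x,\dots,x,1$. Its columns therefore span a parallelepiped of volume $x^{N-1}$. The base spanned by the $b_p$ lies in $n^\perp$ and has volume $J(B_{x,y})$. The height above this base is $\langle e_N,n\rangle/\|n\|=x^{N-1}/\|n\|$. Hence
\[
x^{N-1}=J(B_{x,y})\,\frac{x^{N-1}}{\|n\|}.\qedhere
\]
\end{proof}

\subsection*{Reduction to scalar entries}

\begin{proposition}\label{prop:jacobian}
We have $J(D)=\prod_{s<l}\alpha_{sl}^{\beta/2}\prod_s\alpha_{ss}^{(\beta-1)/2}$.
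\end{proposition}

\begin{proof}
Let $\mathbf a\in\kk_\beta^{N-1}$. Fix $s<l$ and write $z_p=(a_p)_{sl}$, so that $(a_p)_{ls}=-\overline{z_p}$. Since $\Lambda$ is real and diagonal, the entries of $(D\mathbf a)_p$ at $(s,l)$ and $(l,s)$ have moduli $|\lambda_lz_p-\lambda_sz_{p-1}|$ and $|\lambda_sz_p-\lambda_lz_{p-1}|$. Their squares have the same cross term, so
\begin{equation}\label{eq:telescope}
|\lambda_lz_p-\lambda_sz_{p-1}|^2-|\lambda_sz_p-\lambda_lz_{p-1}|^2
=(\lambda_l^2-\lambda_s^2)\bigl(|z_p|^2-|z_{p-1}|^2\bigr).
\end{equation}
The sum over $1\le p\le N$ vanishes because $z_0=z_N=0$. The two positions thus contribute equally to $\|D\mathbf a\|^2$, as they do to $\|\mathbf a\|^2$. With $m_{sl}=2$ for $s<l$ and $m_{ss}=1$, we obtain
\begin{align*}
\|\mathbf a\|^2&=\sum_{s\le l}m_{sl}\sum_{p=1}^{N-1}|(a_p)_{sl}|^2,\\
\|D\mathbf a\|^2&=\sum_{s\le l}m_{sl}\sum_{p=1}^{N}\bigl|\lambda_l(a_p)_{sl}-\lambda_s(a_{p-1})_{sl}\bigr|^2 .
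\end{align*}

Split each sequence $\bigl(\sqrt{m_{sl}}\,(a_p)_{sl}\bigr)_{p=1}^{N-1}$ into its real components. For $s<l$ the entries are arbitrary elements of $\F$, and we get $\beta$ vectors $t\in\R^{N-1}$. For $s=l$ they are purely imaginary, and we get $\beta-1$ vectors. By the first line, these vectors together form orthonormal coordinates on $\kk_\beta^{N-1}$. By the second, $\|D\mathbf a\|^2$ is the sum of the corresponding terms $\|B_{\lambda_l,\lambda_s}t\|^2$.

Consequently $D$ has the same Jacobian as the direct sum of the maps $B_{\lambda_l,\lambda_s}$, taken $\beta$ times for $s<l$ and $\beta-1$ times for $s=l$. Lemma~\ref{lem:base} and \eqref{eq:alpha} give $J(B_{\lambda_l,\lambda_s})=\sqrt{\alpha_{sl}}$, which proves the claim.
\end{proof}

\section{Entropy and the determinant identity}\label{sec:entropy}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
An ambient isometry carries $\OO_\Sigma^\beta$ onto $\OO_X^\beta$. By Propositions~\ref{prop:orbit} and~\ref{prop:jacobian}, $\OO_X^\beta$ is therefore a compact submanifold with volume \eqref{eq:volume}. Summing the geometric progression \eqref{eq:alpha} gives
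\[
\alpha_{ss}=N\sigma_s^{2-2/N},\qquad
\alpha_{sl}=\frac{\sigma_s^2-\sigma_l^2}{\sigma_s^{2/N}-\sigma_l^{2/N}}\quad\text{if }\sigma_s\ne\sigma_l .
\]
With these values, the logarithm of \eqref{eq:volume} is \eqref{eq:entropy}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:operator}]
The operator $\mathcal A_{N,\Sigma}$ multiplies the $(s,l)$ entry of a matrix by $\alpha_{sl}=\alpha_{ls}$. It therefore preserves $\kk_\beta$, where its determinant is $\prod_{s<l}\alpha_{sl}^{\beta}\prod_s\alpha_{ss}^{\beta-1}$. This gives \eqref{eq:restricted}. If $X=Q\Sigma R^*$, then $Z\mapsto QZR^*$ conjugates $\mathcal A_{N,\Sigma}$ to $\mathcal A_{N,X}$, so
\[
\det\nolimits_\R\mathcal A_{N,X}=\prod_{s<l}\alpha_{sl}^{2\beta}\prod_s\alpha_{ss}^{\beta}.
\]
Dividing \eqref{eq:volume} by the fourth root of this number leaves $c_\beta^{N-1}\prod_s\alpha_{ss}^{(\beta-2)/4}$, which gives \eqref{eq:full}.
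\end{proof}

\begin{remark}[Scalar imbalance]
Menon and Yu \cite[Section~3.3]{MY} raise the problem of computing the entropy when the two sides of each balance equation differ by a prescribed matrix. The proof above also covers the special case of multiples of the identity. Fix real numbers $\gamma_1=0,\gamma_2,\dots,\gamma_N$, and replace balancedness by
\[
W_{p+1}^*W_{p+1}-W_pW_p^*=(\gamma_{p+1}-\gamma_p)I .
\]
The polynomial $f(h)=\prod_{p=1}^N(h+\gamma_p)$ is an increasing bijection from the half-line $h>-\min_p\gamma_p$ onto $(0,\infty)$. Let $h_s$ be the preimage of $\sigma_s^2$, and put $\Lambda_p=\diag(\sqrt{h_1+\gamma_p},\dots,\sqrt{h_d+\gamma_p})$. Three changes are needed.

First, the calculation leading to \eqref{eq:powers} now gives $P_p^*P_p=\prod_{q\le p}(H+\gamma_qI)$. All these products are positive definite, so the spectrum of $H$ lies in the half-line, and $f(H)=\Sigma^2$ forces $H=\diag(h_1,\dots,h_d)$. Proposition~\ref{prop:orbit} follows with $\Lambda_p$ in place of $\Lambda$ in layer $p$, on setting $U_p=P_p(\Lambda_p\cdots\Lambda_1)^{-1}$.

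Second, the proof of Lemma~\ref{lem:base} applies to the map $t\mapsto(x_pt_p-y_pt_{p-1})_p$ with $n_p=\prod_{q<p}x_q\prod_{q>p}y_q$. Indeed, $x_pn_p=y_{p+1}n_{p+1}$, and the triangular determinant is again $n_N$.

Third, the position $(s,l)$ has $x_p^2=h_l+\gamma_p$ and $y_p^2=h_s+\gamma_p$. The coefficient in \eqref{eq:telescope} becomes $h_l-h_s$, which is independent of $p$, so the sum still vanishes.

Thus \eqref{eq:volume} remains true with
\[
\alpha_{sl}=\sum_{p=1}^N\prod_{q<p}(h_l+\gamma_q)\prod_{q>p}(h_s+\gamma_q)
=\begin{cases}
(\sigma_s^2-\sigma_l^2)/(h_s-h_l),&\sigma_s\ne\sigma_l,\\
f'(h_s),&\sigma_s=\sigma_l.
\end{cases}
\]
For nonscalar differences the set of factorizations need not be an orbit of $K_\beta^{N-1}$, and this argument does not apply.
\end{remark}

\end{document}
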